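# Mismatched Edge Stepsizes in a Distributed Primal-Dual Proximal Algorithm: A Sharp Convergence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm TriPD-Dist of Latafat, Freris and Patrinos lets each agent choose its own parameters, with one exception: the two ends of an edge must use the same edge stepsize. This paper determines how far they may disagree. We define a mismatch index $\rho$ by a semidefinite program that does not involve the costs. If $\rho<1$, the synchronous and the asynchronous algorithm converge for all convex costs, provided the primal stepsizes are suitably reduced. If $\rho>1$, the synchronous algorithm diverges on some instance with arbitrarily small primal stepsizes. For the asynchronous algorithm, the threshold for stability is located within a factor of two. We compute $\rho$ in closed form for common constraints. For consensus it is proportional to a voltage range in a resistor network, and mismatch that circulates around cycles is harmless however large it is. For the constraints used in formation control, arbitrarily small circulating mismatch can cause divergence.

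## I. Introduction

We study the problem

$$
\begin{aligned}
\underset{x_1,\dots,x_m}{\text{minimize}}\quad&\sum_{i=1}^m f_i(x_i)+g_i(x_i)+h_i(L_ix_i)\\
\text{subject to}\quad&A_{ij}x_i+A_{ji}x_j=b_{(i,j)},\qquad (i,j)\in\mathcal E,
\end{aligned}\tag{1}
$$

on an undirected graph $(\mathcal V,\mathcal E)$, where all costs are convex and the $f_i$ are smooth. Latafat, Freris and Patrinos [1] solve (1) with TriPD-Dist, which converges under synchronous or random activation and needs no global coordination.

A local agreement is still required, since agents $i$ and $j$ share an edge stepsize. In [1, Sec. V] it is suggested that this number may express the quality of the link, which each end would estimate for itself. Suppose then that agent $i$ uses $\kappa_{ij}$ and agent $j$ uses $\kappa_{ji}\ne\kappa_{ij}$. The fixed points of the algorithm are still exactly the primal-dual solutions. *When does the algorithm still converge?* The answer has three parts.

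### A. Mismatch Transfers Curvature

A local change of variables turns the mismatched algorithm into the matched one, with a quadratic term added to one agent's cost and subtracted from its neighbor's (Lemma II.1). Local costs may thereby become nonconvex. The Fejér inequality of [1] then acquires an indefinite term, which smaller primal stepsizes do not remove.

### B. A Sharp Threshold

The indefinite term can be compensated by adding local Lagrangian values to the Fejér function, with one weight per agent. The index $\rho$ measures whether suitable weights exist. If they do, the algorithm converges (Theorem III.2). If they do not, duality produces a divergent instance (Theorem III.3). In the synchronous case the two statements meet at $\rho=1$. Neither strong convexity nor smoothness of $g_i,h_i$ is assumed.

### C. Explicit Tolerances

Sections IV and V evaluate the index. Two agents tolerate a stepsize ratio up to $5/3$, and up to $3$ if the terms $h_i$ are absent. The tolerance is a global property of the network. A one-percent mismatch in the same direction on every edge is tolerated on a path of 51 agents but not on a path of 52. A cycle, or a sufficiently slow agent, can make an arbitrarily small mismatch destabilizing.

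### Notation and Preliminaries

Norms are Euclidean or spectral. We write $(i,j)$ for an edge, $ij$ for an ordered pair, $\mathcal N_i$ for the neighbors of $i$, $\delta_X$ for the indicator of $X$, and $h^*$ for the conjugate of $h$. The *mean stepsize* and the *relative mismatch* of an edge are

$$
\bar\kappa_{ij}=\tfrac12(\kappa_{ij}+\kappa_{ji}),\qquad
\theta_{ij}=\frac{\kappa_{ij}-\kappa_{ji}}{\kappa_{ij}+\kappa_{ji}}=-\theta_{ji}.
$$

For activation probabilities $p_i\in(0,1]$ we set

$$
\pi_{ij}=\frac{p_j}{p_i+p_j},\qquad
\hat p_{ij}=\frac{2p_ip_j}{p_i+p_j},\qquad
\chi=\max_{i,\ j\in\mathcal N_i}\frac1{\pi_{ij}},
$$

and $p_{\min}=\min_ip_i$. Equal probabilities give $\chi=2$. Expectation conditional on the first $k$ iterations is denoted $\mathbb E_k$.

## II. TriPD-Dist with Mismatched Edge Stepsizes

Let $\mathcal H\subseteq\mathcal V$ be the set of agents that have a term $h_i\circ L_i$. For the other agents, $h_i$, $L_i$ and $y_i$ are omitted everywhere. The following is assumed throughout.

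**Assumption 1.**

1. The functions $g_i,h_i$ are proper, closed and convex. Each $f_i$ is convex with $\beta_i$-Lipschitz gradient.
2. The graph is connected, $m\ge2$, and no $A_{ij}$ is zero.
3. The set $\mathcal S$ of primal-dual solutions is nonempty. It consists of the points $z=(y,w,x)$ such that $x$ is feasible, $w_{ij}=w_{ji}$, $L_ix_i\in\partial h_i^*(y_i)$, and $0\in\nabla f_i(x_i)+\partial g_i(x_i)+L_i^\top y_i+\sum_jA_{ij}^\top w_{ij}$.

**Algorithm 1** (TriPD-Dist with private edge stepsizes). Fix positive $\sigma_i,\tau_i,\kappa_{ij}$. At each iteration, agent $i$ is activated independently with probability $p_i$. An active agent computes, for all $j\in\mathcal N_i$,

$$
\begin{aligned}
\bar w_{ij}&=\tfrac12(w_{ij}+w_{ji})+\tfrac{\kappa_{ij}}2\big(A_{ij}x_i+A_{ji}x_j-b_{(i,j)}\big),\\
\bar y_i&=\operatorname{prox}_{\sigma_ih_i^*}(y_i+\sigma_iL_ix_i),\\
x_i^+&=\operatorname{prox}_{\tau_ig_i}\Big(x_i-\tau_i\big(\nabla f_i(x_i)+L_i^\top\bar y_i+\textstyle\sum_jA_{ij}^\top\bar w_{ij}\big)\Big),\\
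y_i^+&=\bar y_i+\sigma_iL_i(x_i^+-x_i),\qquad
w_{ij}^+=\bar w_{ij}+\kappa_{ij}A_{ij}(x_i^+-x_i).
\end{aligned}
$$

Inactive agents keep their variables. The *synchronous* version has $p_i\equiv1$.

For $\kappa_{ij}=\kappa_{ji}$ this is [1, Alg. 3], which converges almost surely to a point of $\mathcal S$ whenever

$$
\tau_i<\frac1{\beta_i/2+\Lambda_i},\qquad
\Lambda_i:=\Big\|\sigma_iL_i^\top L_i+\sum_{j\in\mathcal N_i}\kappa_{ij}A_{ij}^\top A_{ij}\Big\|.\tag{2}
$$

**Lemma II.1.**

1. The fixed points of the synchronous update are the points of $\mathcal S$.
2. Let $\tilde a_{ij}=A_{ij}x_i-\frac12b_{(i,j)}$. In the variables $w_{ij}'=w_{ij}-\bar\kappa_{ij}\theta_{ij}\tilde a_{ij}$, Algorithm 1 is the matched algorithm with edge stepsizes $\bar\kappa_{ij}$ and smooth costs
$$f_i+\tfrac12\sum_{j\in\mathcal N_i}\bar\kappa_{ij}\theta_{ij}\|\tilde a_{ij}\|^2 .$$

*Proof.* See Appendix A.

**Remark II.2** (Balanced mismatch). The added terms sum to zero on the feasible set. They are affine if

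$$\sum_{j\in\mathcal N_i}(\kappa_{ij}-\kappa_{ji})A_{ij}^\top A_{ij}=0\quad\text{for all }i.\tag{3}$$

In that case the convergence result of [1] applies under (2) for all probabilities, however large the mismatch.

**Example II.3.** Take two scalar agents with the constraint $x_1-x_2=0$, $g_2=\delta_{\{0\}}$, and no other costs. With $x_2=0$ and $w=\frac12(w_{12}+w_{21})$, the synchronous update is

$$
x_1^+=x_1-\tau_1\big(w+\tfrac{\kappa_{12}}2x_1\big),\qquad
w^+=w+\tfrac{\kappa_{12}+\kappa_{21}}4x_1+\tfrac{\kappa_{12}}2(x_1^+-x_1).
$$

Its determinant is $1+\frac{\tau_1}4(\kappa_{21}-3\kappa_{12})$. If $\kappa_{21}>3\kappa_{12}$, it is unstable for every $\tau_1>0$.

### A. Related Algorithms

The analyses of asynchronous ADMM [2], PDMM [3] and the recent gossip method of [4] also use one parameter for both ends of an edge. Unequal parameters on the two sides of an interface appear in optimized Schwarz methods for linear equations [5]. The adjoint mismatch studied in [6] is a different perturbation, because it moves the fixed points.

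The closest results concern Douglas–Rachford splitting of two terms with two different stepsizes. Dao and Phan [7] adapt the stepsizes to a strongly and a weakly monotone operator. Nilsson, Åkerman and Giselsson [8] characterize the parameters that work for all pairs of convex functions, and find more of them than for monotone operators. We know of no corresponding result for networks or for random activation.

Several tools are borrowed. Adding function values to a quadratic Lyapunov function is classical in circuit theory and absolute stability [9], [10]. Realizing a semidefinite certificate by an instance of higher dimension is familiar from performance estimation [11]. The last step of the convergence proof follows [12].

## III. The Mismatch Index

Write $a_{ij}=\sqrt{\bar\kappa_{ij}}A_{ij}x_i$ and $r_{ij}=a_{ij}+a_{ji}$. Define the quadratic forms

$$
C(x)=\sum_i\sum_{j\in\mathcal N_i}\theta_{ij}\|a_{ij}\|^2,\qquad
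K_i(x)=\sum_{j\in\mathcal N_i}\pi_{ij}\langle a_{ij},r_{ij}\rangle,\qquad
R(x)=\sum_i\sum_{j\in\mathcal N_i}\pi_{ij}^2\|r_{ij}\|^2 .
$$

The form $C$ is the curvature transferred in Lemma II.1.

**Definition III.1.** The *mismatch index* $\rho\in[0,\infty]$ is the infimum of all $t\ge0$ for which some $\mu\in\mathbb R^m$ satisfies

$$
\begin{gathered}
C(x)-\sum_i\mu_iK_i(x)+\tfrac t2R(x)\ge0\quad\text{for all }x,\\
\mu_i\ge-\tfrac t2\ \ (i\in\mathcal V),\qquad \mu_i\le\tfrac t2\ \ (i\in\mathcal H).
\end{gathered}\tag{4}
$$

Since $R\ge0$, system (4) is solvable for every $t>\rho$. The index does not depend on $f_i,g_i,h_i,L_i,\sigma_i$ or $\tau_i$.

**Theorem III.2** (Convergence). There is an absolute constant $c_0>0$ with the following property. Suppose that $\rho<1$ and

$$
\tau_i\le\frac{c_0(1-\rho)^2}{\chi^{3}}\cdot\frac1{\beta_i/2+\Lambda_i}\quad\text{for all }i.\tag{5}
$$

Then, from any initial point, the iterates $z^k$ of Algorithm 1 converge almost surely to a point of $\mathcal S$. If $x_i^0\in\operatorname{dom}\partial g_i$ for all $i$, then also $\sup_k\mathbb E\|z^k\|^2<\infty$.

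*Proof.* See Appendix B.

Rule (5) is the local rule (2) with a safety factor. The network enters this factor only through $\rho$ and $\chi$.

**Theorem III.3** (Divergence). Suppose that $\rho>2-p_{\min}$, and fix any $\sigma_i>0$. Then there exist an integer $N$, numbers $\bar\tau_i>0$, and an instance of (1) satisfying Assumption 1 such that:

1. The constraint matrices are $I_N\otimes A_{ij}$, all $b_{(i,j)}$ and $f_i$ vanish, and $g_i,h_i$ are indicators of subspaces.
2. For every sufficiently small $\omega>0$, Algorithm 1 with $\tau_i=\omega^2\bar\tau_i$ satisfies $\limsup_k\|\mathbb Ex^k\|^{1/k}>1$ for some initial point with $x_i^0\in\operatorname{dom}\partial g_i$.

*Proof.* See Appendix C.

**Remark III.4.** Replacing $A_{ij}$ by $I_N\otimes A_{ij}$ does not change $\rho$. The synchronous threshold is therefore exactly $\rho=1$. Under random activation, the threshold for mean-square boundedness lies in $[1,2-p_{\min}]$. In that case Theorem III.3 concerns the mean and does not assert almost sure divergence.

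## IV. Explicit Thresholds

Call $\phi\in\mathbb R^m$ a *potential* if

$$
\sum_{j\in\mathcal N_i}\bar\kappa_{ij}\big(\theta_{ij}-\hat p_{ij}(\phi_i-\phi_j)\big)A_{ij}^\top A_{ij}=0\quad\text{for all }i.\tag{6}
$$

Adding a constant to a potential gives another potential. We say that the constraints *leave each agent free* if every value of any single $x_i$ extends to an $x$ with $r_{jl}=0$ on all edges.

**Theorem IV.1.**

1. Let $\mathcal H=\mathcal V$. Then
$$\rho\le\inf_{\phi\text{ potential}}\ 4\max_{i,l\in\mathcal V}\hat p_{il}\,|\phi_i-\phi_l|,\tag{7}$$
where $\inf\emptyset=\infty$. Equality holds if the constraints leave each agent free.
2. Let $\mathcal H=\emptyset$ and $p_i\equiv1$, and let $\phi$ be a potential with $\min_i\phi_i=0$. Then
$$\rho\le2\max_{(i,j)\in\mathcal E}(\phi_i+\phi_j).\tag{8}$$
Equality holds if this potential is unique and the constraints are linearly independent and leave each agent free.

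*Proof.* See Appendix D.

The bound (8) reaches the threshold when $\phi_i+\phi_j=\frac12$ on some edge. Up to one third of that level, no safety factor is needed.

**Theorem IV.2** (Unchanged stepsizes). Let $\mathcal H=\emptyset$ and $p_i\equiv1$. Suppose that some potential $\phi\ge0$ satisfies $\phi_i+\phi_j\le\frac16$ on every edge. Then, under the original rule (2), Algorithm 1 converges to a point of $\mathcal S$ from any initial point.

*Proof.* See Appendix E.

## V. Application: Consensus and Formation Control

Unless stated otherwise, the algorithm in this section is synchronous and $\mathcal H=\mathcal V$.

**Consensus.** Let $A_{ij}=-A_{ji}=\pm I$. These constraints leave each agent free, and (6) reads

$$
\sum_{j\in\mathcal N_i}\bar\kappa_{ij}(\phi_i-\phi_j)=\tfrac12\sum_{j\in\mathcal N_i}(\kappa_{ij}-\kappa_{ji}).
$$

Thus $\phi$ is the voltage in a network with conductances $\bar\kappa_{ij}$, when each agent injects its stepsize imbalance as a current. It exists and is unique up to a constant. By (7), the threshold on every connected graph is

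$$\max_i\phi_i-\min_i\phi_i=\tfrac14 .$$

Mismatch that circulates satisfies (3) and has no effect. Three further cases follow directly.

- *Two agents.* Here $\rho=4|\theta_{12}|$, so the critical stepsize ratio is $5/3$. For $\mathcal H=\emptyset$, (8) gives the ratio $3$, so Example II.3 is extremal. Theorem IV.2 covers ratios up to $7/5$.
- *A path.* If $\kappa_{i+1,i}=1.01\,\kappa_{i,i+1}$ for all $i$, then $\rho=4(m-1)/201$. This is below one for $m\le51$ and above one for $m\ge52$.
- *A slow agent.* On the path $1$–$2$–$3$ let $\theta_{21}=\theta>0$, $\theta_{23}=0$ and $p_1=p_3=1$. Then (6) and (7) give $\rho=2\theta(1+1/p_2)$, which exceeds $2$ once $p_2\le\theta$. An arbitrarily small mismatch on one edge thus destroys mean-square boundedness for some activation probabilities.

**Formation control.** In [1, Sec. VI], agent $i$ holds its own trajectory $x_{ii}$ and a copy $x_{ij}$ of each neighbor's trajectory. The edge constraints are $x_{ij}=x_{jj}$ and $x_{ji}=x_{ii}$. They also leave each agent free. Since $x_{ij}$ occurs on one edge only, (6) now requires

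$$\theta_{ij}=\phi_i-\phi_j\quad\text{on every edge}.$$

Hence $\rho=\infty$ unless the relative mismatches sum to zero around every cycle.

For example, let each agent of a triangle use one value on both of its edges, and let these values be $a<b<c$. The sum around the triangle is

$$
\frac{b-a}{b+a}+\frac{c-b}{c+b}+\frac{a-c}{a+c}=\frac{(b-a)(c-b)(c-a)}{(a+b)(b+c)(a+c)}\neq0 .
$$

Theorem III.3 then gives convex costs on which the algorithm diverges, however close $a$, $b$ and $c$ are.

## VI. Conclusions

The disagreement that TriPD-Dist tolerates in its edge stepsizes is governed by one index, which is independent of the costs. Mismatch can be removed by exchanging one number per edge, and the index shows when that exchange is needed. For consensus, approximate agreement suffices. For local copies on a graph with cycles, no positive tolerance is safe.

Two questions remain open. We have not decided the range $1\le\rho\le2-p_{\min}$, which in the synchronous case is the single value $\rho=1$. We also do not know whether the original rule (2) suffices for every $\rho<1$.

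## Appendix

### A. Proof of Lemma II.1 and Normalization

At a fixed point, $\bar y_i=y_i$ and $\bar w_{ij}=w_{ij}$. Adding the two equations of an edge gives feasibility, and then $w_{ij}=w_{ji}$. The proximal equations are the remaining conditions defining $\mathcal S$. The converse is immediate.

For the second claim, let $\bar w_{ij}'=\frac12(w_{ij}'+w_{ji}')+\frac{\bar\kappa_{ij}}2(\tilde a_{ij}+\tilde a_{ji})$. Substituting $\kappa_{ij}=\bar\kappa_{ij}(1+\theta_{ij})$ gives

$$
\bar w_{ij}=\bar w_{ij}'+\bar\kappa_{ij}\theta_{ij}\tilde a_{ij},\qquad
(w_{ij}')^+=\bar w_{ij}'+\bar\kappa_{ij}A_{ij}(x_i^+-x_i).
$$

The extra term in the primal step is the gradient of the added quadratic. ∎

**Normalization.** Fix $z^\star\in\mathcal S$. In Appendices B, C and E we make the following substitutions.

- Replace $x_i$ by $x_i-x_i^\star$ and $A_{ij}$ by $\sqrt{\bar\kappa_{ij}}A_{ij}$, so that $a_{ij}=A_{ij}x_i$.
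- Replace $w_{ij}$ by $\bar\kappa_{ij}^{-1/2}(w_{ij}-w_{ij}^\star)-\theta_{ij}a_{ij}$.
- Subtract from $f_i$ and $g_i$ their supporting affine functions given by the optimality conditions. Both then attain the minimum value $0$ at $0$. Put $F_i=f_i+g_i$.
- Give each $i\in\mathcal H$ an extra index $j=0$, with $A_{i0}=\sqrt{\sigma_i}L_i$, $a_{i0}=A_{i0}x_i$, $w_{i0}=\sigma_i^{-1/2}(y_i-y_i^\star)$ and $\theta_{i0}=0$. Put
$$H_i(y)=h_i^*(y_i^\star+\sqrt{\sigma_i}y)-h_i^*(y_i^\star)-\sqrt{\sigma_i}\langle L_ix_i^\star,y\rangle\ge0.$$

A sum $\sum_j$ now includes $j=0$ when $i\in\mathcal H$. A superscript $+$ denotes the value that results if the agent is activated, and $\mathrm d\Phi=\Phi^+-\Phi$. Let

$$M_i=1/\tau_i,\qquad\Delta_i=x_i^+-x_i,\qquad\alpha_{ij}=A_{ij}\Delta_i .$$

The algorithm becomes

$$
\begin{gathered}
\bar w_{ij}=\tfrac12(w_{ij}+w_{ji}+r_{ij}),\qquad
\bar w_{i0}=\operatorname{prox}_{H_i}(w_{i0}+a_{i0}),\qquad
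w_{ij}^+=\bar w_{ij}+\alpha_{ij},\\
M_i\Delta_i+s_i+\sum_jA_{ij}^\top(\bar w_{ij}+\theta_{ij}a_{ij})=0,
\end{gathered}\tag{9}
$$

where the first formula is for $j\in\mathcal N_i$, and $s_i=\nabla f_i(x_i)+v_i^+$ with $v_i^+\in\partial g_i(x_i^+)$.

Put $e_{ij}=\bar w_{ij}-w_{ij}$. On each edge,

$$e_{ij}+e_{ji}=r_{ij},\qquad e_{ji}-e_{ij}=w_{ij}-w_{ji}.\tag{10}$$

For any $v_i\in\partial g_i(x_i)$, cocoercivity, the descent lemma and convexity give

$$
\begin{gathered}
\langle s_i,x_i^+\rangle\ge-\tfrac{\beta_i}4\|\Delta_i\|^2,\\
-\tfrac{\beta_i}2\|\Delta_i\|^2\le B_i:=\langle s_i,\Delta_i\rangle-\mathrm dF_i\le\langle v_i^+-v_i,\Delta_i\rangle .
\end{gathered}\tag{11}
$$

### B. Proof of Theorem III.2

Let $\varepsilon=(1-\rho)/2$, and take $\mu$ satisfying (4) with $t=1-\varepsilon$. The letter $c$ denotes absolute constants.

Applying (4) to vectors supported on agent $i$ gives

$$\sum_{j\in\mathcal N_i}\big(\theta_{ij}-\mu_i\pi_{ij}+\tfrac12\big)\|a_{ij}\|^2\ge0 .$$

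Since $\theta_{ij}<1$, this bounds $\mu_i$ above. Since $\mu_i\ge-\frac12$, each coefficient is at most $1+\theta_{ij}-\frac12\pi_{ji}$. Therefore

$$|\mu_i|\le\tfrac32\chi,\qquad\Big\|\sum_jA_{ij}^\top A_{ij}\Big\|\le2\chi\Lambda_i .\tag{12}$$

After an almost surely finite time every agent has been activated. By restarting at that time, we may assume that $x_i^0\in\operatorname{dom}\partial g_i$. For the analysis only, agent $i$ stores a subgradient $v_i\in\partial g_i(x_i)$, which it replaces by $v_i^+$ on activation.

**Step 1: Agent terms.** Define

$$
\begin{aligned}
E_i&=\tfrac{M_i}2\|x_i\|^2+\tfrac12\sum_j\big(\|w_{ij}\|^2+\theta_{ij}\|a_{ij}\|^2\big),\\
U_i&=F_i(x_i)+\sum_j\big(\langle a_{ij},w_{ij}\rangle-\tfrac{1-\theta_{ij}}2\|a_{ij}\|^2\big),\\
Z_i&=\tfrac1{2M_i}\|\eta_i\|^2,\qquad
\eta_i=v_i+\nabla f_i(x_i)+\sum_jA_{ij}^\top(w_{ij}+\theta_{ij}a_{ij}).
\end{aligned}
$$

We drop the subscript $ij$ inside sums. Substituting $w=\bar w-e$ and $w^+=\bar w+\alpha$, and pairing the last equation of (9) with $x_i^+$ and with $\Delta_i$, gives the identities

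$$
\begin{aligned}
\mathrm dE_i&=-\langle s_i,x_i^+\rangle-\tfrac{M_i}2\|\Delta_i\|^2
+\sum_j\Big(\langle\bar w,e-a\rangle-\theta\|a\|^2-\tfrac12\|e\|^2+\tfrac{1+\theta}2\|\alpha\|^2\Big),\\
\mathrm dU_i&=-B_i-M_i\|\Delta_i\|^2+\sum_j\Big(\langle a,e\rangle+\tfrac{1+\theta}2\|\alpha\|^2\Big).
\end{aligned}
$$

The term $Z_i$ is what permits negative weights $\mu_i$. Let $\psi_i=f_i+\frac12\sum_j(1+\theta_{ij})\|A_{ij}\cdot\|^2$. By (9),

$$
\eta_i^+=-M_i\Delta_i+\nabla\psi_i(x_i^+)-\nabla\psi_i(x_i),\qquad
v_i^+-v_i=-M_i\Delta_i-\eta_i-\sum_jA_{ij}^\top e_{ij}.
$$

The function $\psi_i$ is convex with $2M_i$-Lipschitz gradient, so $\|\eta_i^+\|\le M_i\|\Delta_i\|$. Hence

$$
\mathrm dZ_i\le M_i\|\Delta_i\|^2+\langle\eta_i,\Delta_i\rangle
=-\langle v_i^+-v_i,\Delta_i\rangle-\sum_j\langle e,\alpha\rangle .
$$

By (11), monotonicity of $\partial g_i$, and $\mu_i\ge-\frac12$,

$$-\mu_iB_i\le c\chi\beta_i\|\Delta_i\|^2+\tfrac12\langle v_i^+-v_i,\Delta_i\rangle .$$

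Let $V_i=E_i+\mu_iU_i+\frac12Z_i$. Since $\frac12+\mu_i\ge\frac\varepsilon2$,

$$
\begin{gathered}
\mathrm dV_i\le-\big(\tfrac\varepsilon2M_i-c\chi\beta_i\big)\|\Delta_i\|^2
+\sum_j\Big(\Gamma_{ij}+c\chi\|\alpha\|(\|e\|+\|\alpha\|)\Big),\\
\Gamma_{ij}:=\langle\bar w,e-a\rangle-\theta\|a\|^2+\mu_i\langle a,e\rangle-\tfrac12\|e\|^2 .
\end{gathered}\tag{13}
$$

Convexity also gives

$$0\le F_i(x_i)\le\langle\eta_i,x_i\rangle-\sum_j\langle w+\theta a,a\rangle .\tag{14}$$

Together with $\frac12\|\eta_i\|\|x_i\|\le\frac12Z_i+\frac{M_i}4\|x_i\|^2$, this yields

$$V_i\ge\tfrac{M_i}4\|x_i\|^2+\sum_j\Big(\tfrac12\|w\|^2-c\chi\|a\|(\|w\|+\|a\|)\Big).\tag{15}$$

**Step 2: Composite terms.** Fix $i\in\mathcal H$, so that $|\mu_i|\le(1-\varepsilon)/2$, and drop the subscript $i0$. We have $\xi:=a-e\in\partial H_i(\bar w)$, and hence $\langle\bar w,e-a\rangle\le0$.

Let the agent also store a pair $(\check w,\check\xi)$ in the graph of $\partial H_i$. It is initially equal to $(\bar w,\xi)$ and is replaced by the current $(\bar w,\xi)$ on activation. Put

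$$\check\alpha=w-\check w,\qquad\check e=a-\check\xi,\qquad J=H_i(\check w)-\tfrac12\|a-\check\alpha\|^2 .$$

Then $\check\alpha^+=\alpha$ and $\check e^+=e+\alpha$. Using $\bar w-\check w=e+\check\alpha$, we obtain

$$\langle a,e\rangle=\|e\|^2+\mathrm dJ+B'+\langle e,\check\alpha\rangle-\tfrac12\|\check\alpha\|^2,$$

where $B'=\langle\xi,\bar w-\check w\rangle-H_i(\bar w)+H_i(\check w)$. By convexity,

$$0\le B'\le\langle\check e-e,e+\check\alpha\rangle\le\tfrac12\big(\|\check e\|^2-\|e\|^2+\|\check\alpha\|^2\big).$$

Define $Y_i=-\mu_iJ+\frac14\|\check e\|^2+\frac2\varepsilon\|\check\alpha\|^2$. Using $\frac12\|e\|\|\check\alpha\|\le\frac\varepsilon4\|e\|^2+\frac1{4\varepsilon}\|\check\alpha\|^2$, we get

$$\Gamma_{i0}+\mathrm dY_i\le-\tfrac\varepsilon4\|e\|^2+\tfrac12\|e\|\|\alpha\|+\tfrac3\varepsilon\|\alpha\|^2 .\tag{16}$$

For a lower bound, use $0\le H_i(\check w)\le\langle a-\check e,w-\check\alpha\rangle$ and minimize over $\check e$. Since $\frac14\|w-\check\alpha\|^2\le\frac13\|w\|^2+\|\check\alpha\|^2$, the result is

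$$Y_i\ge-\tfrac13\|w\|^2-\|a\|(\|w\|+\|a\|).\tag{17}$$

Set $Y_i=0$ for $i\notin\mathcal H$.

**Step 3: Edge terms.** For an edge $(i,j)$ define

$$
q_{ij}=e_{ij}-\pi_{ij}r_{ij}=-q_{ji},\qquad
\ell_{ij}=\mu_ia_{ij}-\mu_ja_{ji}-(\pi_{ij}-\pi_{ji})r_{ij}=-\ell_{ji}.
$$

Abbreviate $\mathsf e^2=\|e_{ij}\|^2+\|e_{ji}\|^2$ and $\mathsf a^2=\|\alpha_{ij}\|^2+\|\alpha_{ji}\|^2$. By (10), the terms containing $\bar w$ cancel, and

$$
\sum_{(i,j)}(\Gamma_{ij}+\Gamma_{ji})
=-\Big(C-\sum_i\mu_iK_i+\tfrac12R\Big)+\sum_{(i,j)}\big(\langle q_{ij},\ell_{ij}\rangle-\|q_{ij}\|^2\big).
$$

By (4), the first bracket is at least $\frac\varepsilon2R\ge\frac\varepsilon4\sum_{(i,j)}\|r_{ij}\|^2$. Also $\mathsf e^2\le2\|r_{ij}\|^2+4\|q_{ij}\|^2$. Thus

$$\sum_{(i,j)}(\Gamma_{ij}+\Gamma_{ji})\le\sum_{(i,j)}\big(\langle q_{ij},\ell_{ij}\rangle-\tfrac\varepsilon8\mathsf e^2\big).\tag{18}$$

To cancel the inner products, define

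$$N_{ij}=\langle w_{ij}-w_{ji},\ell_{ij}\rangle-\tfrac{\mu_i+\mu_j}2\big(\|a_{ij}\|^2+\|a_{ji}\|^2\big).$$

Let $I_i$ indicate the activation of agent $i$. The change of $N_{ij}$ in one iteration has three parts. The first is

$$I_i\Big(\langle e_{ij},\ell_{ij}\rangle+\langle\alpha_{ij},\ell_{ij}-(\mu_i+\mu_j)a_{ij}\rangle-\tfrac{\mu_i+\mu_j}2\|\alpha_{ij}\|^2\Big),$$

in which $\|\ell_{ij}-(\mu_i+\mu_j)a_{ij}\|\le c\chi\|r_{ij}\|$. The second is the same expression with $i$ and $j$ exchanged. The third is the inner product of the new $w_{ij}-w_{ji}$ with the change of $\ell_{ij}$. By (10), its absolute value is at most $c\chi(I_i+I_j)\mathsf a(\mathsf e+\mathsf a)$.

Since $p_ie_{ij}-p_je_{ji}=(p_i+p_j)q_{ij}$, it follows that

$$\Big|\frac{\mathbb E_kN_{ij}^{k+1}-N_{ij}^k}{p_i+p_j}-\langle q_{ij},\ell_{ij}\rangle\Big|\le c\chi\,\mathsf a(\mathsf e+\mathsf a).\tag{19}$$

**Step 4: A supermartingale.** Let

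$$V=\sum_i\frac{V_i+Y_i}{p_i}-\sum_{(i,j)}\frac{N_{ij}}{p_i+p_j}.$$

Each $V_i+Y_i$ depends only on the variables of agent $i$, so its expected change is $p_i\,\mathrm d(V_i+Y_i)$.

Combine (13), (16), (18) and (19), and apply Young's inequality to the products of $e$ and $\alpha$. The remaining error is at most $c\chi^2\varepsilon^{-1}\sum_i\sum_j\|\alpha_{ij}\|^2$. By (12), this is at most $c\chi^3\varepsilon^{-1}\sum_i\Lambda_i\|\Delta_i\|^2$. For small enough $c_0$, rule (5) therefore gives

$$\mathbb E_kV^{k+1}\le V^k-\sum_i\Big(\tfrac\varepsilon4M_i\|\Delta_i\|^2+\tfrac\varepsilon{16}\sum_j\|e_{ij}\|^2\Big).\tag{20}$$

Moreover,

$$|N_{ij}|\le\tfrac1{24}\big(\|w_{ij}\|^2+\|w_{ji}\|^2\big)+c\chi^2\big(\|a_{ij}\|^2+\|a_{ji}\|^2\big).$$

With (12), (15) and (17), and again for small enough $c_0$, this gives

$$V\ge\sum_i\frac1{p_i}\Big(\tfrac{M_i}8\|x_i\|^2+\tfrac1{12}\sum_j\|w_{ij}\|^2\Big).\tag{21}$$

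Inequalities (20) and (21) prove the mean-square bound.

**Step 5: Convergence.** By the Robbins–Siegmund lemma [13], almost surely $V^k$ converges and the subtracted terms in (20) are summable. Hence $z^k$ is bounded and $\Delta_i,e_{ij}\to0$. The synchronous update is continuous, so every cluster point lies in $\mathcal S$. Each agent is activated infinitely often, so $\eta_i$, $\check\alpha$ and $\check e$ also tend to zero.

Write $V_{z^\star}$ to show the dependence on the chosen solution. The functions $(f_i+g_i)(x_i^\star)$ and $h_i^*(y_i^\star)$ of the original data are locally Lipschitz on $\mathcal S$, because the optimality conditions supply locally bounded subgradients. Along a bounded trajectory, $z^\star\mapsto V^k_{z^\star}$ is therefore locally Lipschitz, uniformly in $k$. Using a countable dense subset of $\mathcal S$, we conclude that almost surely $V^k_{z^\star}$ converges for every $z^\star\in\mathcal S$.

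Take $z^\star$ to be a cluster point. Along the corresponding subsequence, (14) and the bound on $H_i(\check w)$ give $V^k_{z^\star}\to0$. The whole sequence thus has limit zero, and (21) gives $z^k\to z^\star$. ∎

### C. Proof of Theorem III.3

**Step 1: A certificate.** Let $t=2-p_{\min}<\rho$. Consider finite families $x^1,\dots,x^N$ and numbers $k_i\ge0$, with $k_i=0$ outside $\mathcal H$. Put

$$
\hat C=\sum_lC(x^l),\qquad
\hat K_i=\sum_lK_i(x^l)+k_i,\qquad
\hat R=\sum_lR(x^l)+\sum_ik_i .
$$

We claim that some choice satisfies

$$\hat C+\tfrac t2\Big(\hat R+\sum_i\hat K_i\Big)<0,\qquad\hat K_i>0\quad\text{for all }i.\tag{22}$$

The attainable values of these $m+1$ quantities form a convex cone. If (22) is impossible, separation gives a nonzero $(\nu_0,\nu)\ge0$ such that, for all choices,

$$\nu_0\Big(\hat C+\tfrac t2\big(\hat R+\textstyle\sum_i\hat K_i\big)\Big)\ge\sum_i\nu_i\hat K_i .$$

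The standard basis, taken as the family, makes every $\hat K_i$ positive. Hence $\nu_0>0$, and we may take $\nu_0=1$. Varying $k_i$ shows that $\nu_i\le t$ on $\mathcal H$. Then $\mu_i=\nu_i-t/2$ satisfies (4), contradicting $t<\rho$.

**Step 2: The instance.** Fix a choice satisfying (22) and let $\hat x_i=(x_i^1,\dots,x_i^N)$. By appending small vectors, we may assume that all $\hat x_i\ne0$. Take

$$g_i=\delta_{\mathbb R\hat x_i},\qquad\mathsf m_i=p_i\hat K_i,\qquad\tau_i=\frac{\omega^2\|\hat x_i\|^2}{p_i\mathsf m_i}.$$

For $i\in\mathcal H$, take $h_i=\delta_{\{0\}}$ and let $L_i$ be a multiple of the identity with $\sigma_i\|L_i\hat x_i\|^2=k_i$. Then $0\in\mathcal S$ and the iteration is linear.

Write $\hat a_{ij},\hat r_{ij}$ for the values of $a_{ij},r_{ij}$ at $\hat x$. Treat each pair $i0$ as an additional edge, with $a_{0i}=0$, $\pi_{i0}=1$ and $\pi_{0i}=0$. Then

$$\hat K_i=\sum_j\pi_{ij}\langle\hat a_{ij},\hat r_{ij}\rangle,\qquad\hat R=\sum_i\sum_j\pi_{ij}^2\|\hat r_{ij}\|^2 .$$

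**Step 3: Eigenvalues of the mean iteration.** A nonzero complex vector is an eigenvector with eigenvalue $1+s$ exactly when the synchronous update multiplies the variables of each agent $i$ by $1+s/p_i$.

For small $s\neq0$ put $u_i=s/(s+p_i)$ and $u_0=0$. For $\xi\in\mathbb C^m$ define

$$\mathsf B_{ij}(s)\xi=(1+u_i)\xi_i\hat a_{ij}+(1+u_j)\xi_j\hat a_{ji},$$

and set

$$x_i=\xi_i\hat x_i,\qquad\bar w_{ij}=\frac{\mathsf B_{ij}(s)\xi}{u_i+u_j},\qquad w_{ij}=(1-u_i)\bar w_{ij}+u_ia_{ij}.$$

These satisfy the first line of (9), with $\Delta_i=(s/p_i)x_i$ and $w_{ij}^+=(1+s/p_i)w_{ij}$.

The last equation of (9) is equivalent to its component along $\hat x_i$. After multiplication by $s(1+u_i)$, that component is row $i$ of $\mathsf P(s)\xi=0$, where

$$
\mathsf P(s)=\operatorname{diag}\Big((1+u_i)\big(\mathsf m_is^2/\omega^2+s\mathsf c_i\big)\Big)+\sum_{(i,j)}\frac s{u_i+u_j}\mathsf B_{ij}(s)^\top\mathsf B_{ij}(s)
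$$

and $\mathsf c_i=\sum_j\theta_{ij}\|\hat a_{ij}\|^2$. We have

$$\frac s{u_i+u_j}=p_i\pi_{ij}+s(\pi_{ij}^2+\pi_{ji}^2)+O(s^2).$$

The sum over edges in $\mathsf P$ is therefore $\mathsf K+s\mathsf K'+O(s^2)$, with real symmetric $\mathsf K$ and $\mathsf K'$. Writing $\mathsf M=\operatorname{diag}(\mathsf m_i)\succ0$, these matrices satisfy

$$\mathsf K\mathbf 1=\mathsf M\mathbf 1,\qquad\mathbf 1^\top\mathsf K'\mathbf 1=\hat R+2\sum_i\hat K_i .$$

**Step 4: An unstable eigenvalue.** Substitute $s=\mathrm i\omega-\gamma\omega^2/2$. Locally uniformly in $\gamma\in\mathbb C$,

$$
\mathsf P=\mathsf K-\mathsf M+\mathrm i\omega(\mathsf G-\gamma\mathsf M)+O(\omega^2),\qquad
\mathsf G=\mathsf K'+\operatorname{diag}(\mathsf c_i-\hat K_i).
$$

Here $\mathbf 1^\top\mathsf G\mathbf 1=\hat C+\hat R+\sum_i\hat K_i$. Also

$$
\mathbf 1^\top\mathsf M\mathbf 1=\sum_ip_i\hat K_i=\sum_i\sum_jp_i\pi_{ij}^2\|\hat r_{ij}\|^2\ge\tfrac{p_{\min}}2\Big(\hat R+\sum_i\hat K_i\Big).
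$$

By (22), $\mathbf 1^\top\mathsf G\mathbf 1<\mathbf 1^\top\mathsf M\mathbf 1$.

Let the $d$ columns of $\mathsf W$ be a basis of $\ker(\mathsf K-\mathsf M)$, which contains $\mathbf 1$. As $\omega\to0$, the function $\omega^{-d}\det\mathsf P$ converges locally uniformly to a nonzero multiple of

$$\det\big(\mathsf W^\top(\mathsf G-\gamma\mathsf M)\mathsf W\big).$$

By the Rayleigh principle, this polynomial has a real root $\gamma_0<1$. By Hurwitz's theorem, $\det\mathsf P$ has a root $\gamma=\gamma_0+o(1)$. The corresponding eigenvalue satisfies

$$|1+s|^2=1+(1-\gamma_0)\omega^2+o(\omega^2)>1$$

for all small $\omega$. Its eigenvector has $x\ne0$, so its real or its imaginary part is the required initial point. ∎

### D. Proof of Theorem IV.1

Put $\psi_i=\mu_i/(4p_i)$. Since $2\langle a_{ij},r_{ij}\rangle=\|r_{ij}\|^2+\|a_{ij}\|^2-\|a_{ji}\|^2$, the form in (4) equals

$$
\begin{aligned}
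&\sum_{(i,j)}\big(\theta_{ij}-\hat p_{ij}(\psi_i-\psi_j)\big)\big(\|a_{ij}\|^2-\|a_{ji}\|^2\big)\\
&\quad+\tfrac12\sum_{(i,j)}\big(t(\pi_{ij}^2+\pi_{ji}^2)-\mu_i\pi_{ij}-\mu_j\pi_{ji}\big)\|r_{ij}\|^2 .
\end{aligned}\tag{23}
$$

The first sum is $\sum_i\langle x_i,G_ix_i\rangle$, where $G_i$ is the left side of (6) at $\psi$. It vanishes if $\psi$ is a potential.

Conversely, (23) is zero wherever all $r_{ij}=0$. If (23) is nonnegative, its gradient vanishes at these points, so $G_ix_i=0$. When each agent is free, this forces $\psi$ to be a potential.

*Part 1.* If all $|\mu_i|\le t/2$, the second sum in (23) is nonnegative. A potential $\phi$ has a shift satisfying these bounds exactly when the intervals $\phi_i\pm t/(8p_i)$ have a common point. This happens exactly when they intersect pairwise, that is, when $t\ge4\hat p_{il}|\phi_i-\phi_l|$ for all $i,l$.

*Part 2.* The shifts allowed by (4) are $\mu_i=4\phi_i+\nu$ with $\nu\ge-t/2$. The choice $\nu=-t/2$ maximizes every coefficient of $\|r_{ij}\|^2$, and makes it $t/2-\phi_i-\phi_j$. Nonnegativity of these coefficients is sufficient for (4). It is also necessary when the constraints are linearly independent, since the $r_{ij}$ can then be prescribed separately. ∎

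### E. Proof of Theorem IV.2

Iteration (9) and rule (2) involve $\theta$ only through the matrices $\sum_j\theta_{ij}A_{ij}^\top A_{ij}$. By (6), we may therefore assume that $\theta_{ij}=\phi_i-\phi_j$. Put $\mu_i=4\phi_i\ge0$ and

$$M_i'=M_iI-\sum_j(1+\theta_{ij})A_{ij}^\top A_{ij}\succ\tfrac{\beta_i}2I .$$

The last equation of (9) becomes

$$M_i'\Delta_i+s_i+\sum_jA_{ij}^\top\big(\alpha_{ij}+\bar w_{ij}+\theta_{ij}a_{ij}^+\big)=0 .$$

We pair it with $x_i^++\mu_i\Delta_i$ and sum over $i$.

**Agent terms.** After the first iteration, (11) gives

$$
\langle M_i'\Delta_i+s_i,x_i^++\mu_i\Delta_i\rangle
\ge\mathrm d\big(\tfrac12\langle x_i,M_i'x_i\rangle+\mu_iF_i\big)
+\big(\tfrac12+\mu_i\big)\big\langle\Delta_i,(M_i'-\tfrac{\beta_i}2I)\Delta_i\big\rangle .
$$

**Edge terms.** For an edge $(i,j)$ put $S=\mu_i+\mu_j$ and $D=\mu_i-\mu_j=4\theta_{ij}$, so that $|D|\le S\le\frac23$. Let

$$w=\tfrac12(w_{ij}+w_{ji}),\qquad r=a_{ij}+a_{ji},\qquad q=a_{ij}-a_{ji},\qquad n=\tfrac12(Sr+Dq).$$

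From $\bar w=w+\frac12r$ and $w^+=w+\frac12r^+$ we obtain

$$
\begin{aligned}
\langle\bar w,r^+\rangle&=\mathrm d\big(\|w\|^2-\tfrac14\|r\|^2\big)+\tfrac14\|r^+\|^2-\tfrac14\|\mathrm dr\|^2,\\
\langle\bar w,\mathrm dn\rangle&=\mathrm d\langle w,n\rangle-\tfrac12\langle r^+,n^+\rangle+\tfrac12\langle r,\mathrm dn\rangle .
\end{aligned}
$$

The mismatch term $\theta_{ij}\langle r^+,q^+\rangle$ cancels against part of $-\frac12\langle r^+,n^+\rangle$. The total contribution of the edge is then $\mathrm dW_{ij}+\frac14\Omega_{ij}$, where

$$
\begin{aligned}
W_{ij}={}&\|w\|^2+\langle w,n\rangle+\tfrac14\|q\|^2+\tfrac{2-S}8\|r\|^2+\tfrac D8\big(\mu_i\|a_{ij}\|^2-\mu_j\|a_{ji}\|^2\big),\\
\Omega_{ij}={}&\big(\tfrac S2+\tfrac{D^2}8\big)\|\mathrm dr\|^2+2D\big(1+\tfrac S8\big)\langle\mathrm dr,\mathrm dq\rangle\\
&+\big(1+S+\tfrac{D^2}8\big)\|\mathrm dq\|^2+D\langle r,\mathrm dq\rangle+(1-S)\|r\|^2 .
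\end{aligned}
$$

Using $\langle w,n\rangle\ge-\frac12\|w\|^2-\frac12\|n\|^2$ and $n=\mu_ia_{ij}+\mu_ja_{ji}$, we find

$$W_{ij}\ge\tfrac12\|w\|^2+\big(\tfrac13-\tfrac29-\tfrac1{18}\big)\big(\|a_{ij}\|^2+\|a_{ji}\|^2\big)\ge\tfrac12\|w\|^2 .$$

Minimizing over $\mathrm dr$ and using $|D|\le S$ shows that the first line of $\Omega_{ij}$ is at least $-(2S+S^3/32)\|\mathrm dq\|^2$. Hence

$$\Omega_{ij}\ge\big(\tfrac{35}{108}+\tfrac{D^2}8\big)\|\mathrm dq\|^2+D\langle r,\mathrm dq\rangle+\tfrac13\|r\|^2 .$$

This form is positive definite, because $D^2\le\frac{36}{81}<\frac{42}{81}$.

**Convergence.** The function

$$V=\sum_i\big(\tfrac12\langle x_i,M_i'x_i\rangle+\mu_iF_i(x_i)\big)+\sum_{(i,j)}W_{ij}$$

dominates a positive definite form in $x$ and the edge means $w$. At each step it decreases by at least a fixed positive multiple of $\sum_i\|\Delta_i\|^2+\sum_{(i,j)}\|r_{ij}\|^2$. Moreover, $w_{ij}^+-w_{ji}^+=\alpha_{ij}-\alpha_{ji}\to0$. Thus $z^k$ is bounded, $z^{k+1}-z^k\to0$, and every cluster point lies in $\mathcal S$.

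Normalize at a cluster point $z^\star$. The subgradients $v_i$ are bounded by (9), and $0\le F_i(x_i)\le\langle\nabla f_i(x_i)+v_i,x_i\rangle$. Hence $V\to0$ along a subsequence. By monotonicity $V\to0$ along the whole sequence, so $z^k\to z^\star$. ∎
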